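# Steering No-Regret Agents in MFGs: A Martingale Characterization and the Minimax Rate of Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator who does not know a game has to explore it by paying the agents to move from one behavior to another. However, the standard assumption of no external regret lets agents save up negative regret and spend it resisting later targets. Existing steering algorithms avoid this problem by assuming adaptive regret, or signals that restart the agents' learning. We determine what is possible without either, in Mean-Field Games (MFGs) whose transitions may depend on the density. Consider any task that asks the population to pass near prescribed waypoints, and let $p$ be the largest probability with which a *martingale* of mixed strategies completes it. For agents with regret $\rho$, we show that about $\rho/p$ rounds are necessary and sufficient, up to the tolerance at the waypoints. We then settle the minimax steering gap in unknown Lipschitz MFGs. For $\sqrt T$-regret agents and policy dimension $D\ge3$, it is $\Theta(T/(\ln T)^{1/(D-2)})$, whereas adaptive regret permits a polynomial rate. Finally, we exhibit $A$ games with density-dependent transitions and a known linear utility for which steering takes $2^{\Omega(A)}$ rounds under external regret and $\mathrm{poly}(A)$ rounds under adaptive regret.

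## 1 INTRODUCTION

Mean-Field Games (Huang et al., 2006; Lasry and Lions, 2007) describe large populations whose members interact through their aggregate density. Left alone, such populations may settle on poor outcomes. In the *steering problem* (Zhang et al., 2024), a mediator adds non-negative payments to the rewards of learning agents to bring about a better outcome.

Widmer et al. (2025) introduced steering in unknown MFGs. Their mediator learns the model by steering the population to a sequence of exploratory targets. With density-independent transitions they obtain a steering gap of $\tilde O(T^{3/4})$, or $\tilde O(T^{5/6})$ when the utility is unknown and has small eluder dimension. They leave density-dependent transitions open.

Their guarantees require the agents to have small regret on every time interval. The usual assumption is only small *external* regret, counted from the first round. They observe that Hedge can respond slowly when the target changes, but this does not say what a better mediator could do. We therefore ask:

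> *Along which paths can a mediator lead agents that only have small external regret, and how much can it learn on the way?*

**Main contributions** Our answer is that the affordable paths are those that a martingale is not too unlikely to follow.

- Firstly, in Sec. 4, we show that a target moving as a martingale can be tracked with the same guarantee as a fixed target, even if it changes in every round.
- Secondly, in Sec. 5, we characterize the time needed for any waypoint task in any MFG with Lipschitz transitions. The mediator follows a martingale conditioned on success. The lower bound comes from a no-regret algorithm whose regularizer is the best success probability of a martingale.
- Thirdly, in Sec. 6, we determine the minimax steering gap under model uncertainty, up to constants independent of $T$. We also prove an exponential separation between external and adaptive regret. Thus external regret alone cannot support polynomial guarantees for unknown utilities or for density-dependent transitions.

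### 1.1 Closely Related Work

**Steering Learning Agents** Zhang et al. (2024) steer no-regret agents to an equilibrium of a known game. For unknown games, Zhang et al. (2025) identify negative regret as the main obstacle. They remove it by assuming no regret for each signal, as do Yorulmaz and Başar (2026). Zhang et al. (2026) study the controllability of known follow-the-regularized-leader (FTRL) dynamics.

The closest earlier separation is due to Brown et al. (2023), for bimatrix games without payments. They simulate $Q$ best-response queries in $\exp(Q)$ rounds against no-regret learners and in $\mathrm{poly}(Q)$ rounds against no-adaptive-regret learners. They also give a game in which mean-based learners force exponential time. We characterize the time for each task. In particular, the number of target changes does not determine it.

**Regret, Betting and Martingales** We draw on the view of FTRL as a market maker (Chen and Vaughan, 2010), and on the duality between betting strategies and martingale measures (Shafer and Vovk, 2019; Frongillo, 2025). Rakhlin and Sridharan (2017) and Foster et al. (2018) relate regret bounds to martingales formed by the *outcomes* a learner faces. Our martingales live in the learner's own strategy space.

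Concave value functions for controlled martingales go back to Dubins and Savage (1965) and Aumann and Maschler (1995), and coordinatewise martingales to Aumann and Hart (1986). Hiding a small bump in the objective is standard in Lipschitz bandits (Kleinberg et al., 2008).

## 2 PRELIMINARIES

**Mean-Field Games** A game has $N$ agents, $S$ states, $A\ge2$ actions, horizon $H$ and a fixed initial distribution. A *density* $\mu=(\mu_h)_{h\in[H]}$ consists of one state-action distribution per step, with state marginals $\mu_h(s)$. The transitions are $P_h(\cdot|s,a,\mu_h)$, and the intrinsic rewards are $r_h(s,a,\mu_h)\in[0,r_{\max}]$. We assume no regularity of $r$. Unlabeled norms are $\ell_1$ norms.

**Assumption 1 (Lipschitz Transitions).** For all arguments, $\|P_h(\cdot|s,a,\mu_h)-P_h(\cdot|s,a,\mu_h')\|\le L\|\mu_h-\mu_h'\|$.

We write $\kappa:=(1+L)^{H-1}$. For density-independent transitions, $\kappa=1$.

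**Mixed Strategies** Let $\Pi_d$ be the set of deterministic Markov policies, and let $\mathcal Q:=\Delta(\Pi_d)$. We identify a Markov policy with the element of $\mathcal Q$ that draws its actions independently at each $(h,s)$.

Fixing $\mu$ in $P$ and $r$ gives an ordinary MDP, the *frozen model*. Let $\nu^q[\mu]$ be the density of $q\in\mathcal Q$ in this MDP. It is linear in $q$. Its $h$-th layer depends only on $\mu_1,\dots,\mu_{h-1}$, so there is a unique density $\mu(q)$ with $\mu(q)=\nu^q[\mu(q)]$.

Mixed strategies are only a convenience. Each can be replaced by the Markov policy with the same density in the frozen model, without changing any density or payoff.

**Lemma 2.1.** For every density $\mu$ and all $q,q'\in\mathcal Q$,
$$\kappa^{-1}\|\mu-\mu(q)\|\le\|\mu-\nu^q[\mu]\|\le\kappa\|\mu-\mu(q)\|,\qquad \|\mu(q)-\mu(q')\|\le\kappa H\|q-q'\|.$$

We also use the following fact. If $\nu$ and $\mu$ have equal total mass and $v$ has entries in $[0,b]$, then
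$$|\langle v,\nu-\mu\rangle|\le \tfrac b2\|\nu-\mu\|.\tag{1}$$

## 3 THE STEERING PROBLEM WITH EXTERNAL REGRET

### 3.1 Agent-Mediator Interaction Protocol

We use the protocol of Widmer et al. (2025), with payment cap $B$. In each round $t\in[T]$:

1. The mediator chooses a function $R^t$ from densities to $[0,B]^{HSA}$.
2. Each agent $n$ chooses $q^{n,t}\in\mathcal Q$. Their average $\bar q^t$ induces the density $\bar\mu^t:=\mu(\bar q^t)$.
3. Agent $n$ earns $\langle g^t,q^{n,t}\rangle$, where $g^t(\sigma):=\langle r(\bar\mu^t)+R^t(\bar\mu^t),\nu^\sigma[\bar\mu^t]\rangle$ for $\sigma\in\Pi_d$.
4. The mediator observes $\bar\mu^t$, a sampled trajectory, and its utility $U(\bar\mu^t)$ plus fresh zero-mean sub-Gaussian noise.

### 3.2 Behavioral Assumption on Agents

**Assumption 2 (No External Regret).** For all $n\in[N]$, $t\le T$ and $\sigma\in\Pi_d$,
$$\sum_{i=1}^t\big(g^i(\sigma)-\langle g^i,q^{n,i}\rangle\big)\le\rho .$$

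The agents have *adaptive regret* $\rho$ if this bound holds on every interval of rounds. Throughout the paper we take
$$\rho\ge2\rho_0,\qquad \rho_0:=H(B+r_{\max})\sqrt{T\ln|\Pi_d|/2},$$
where $\rho_0$ is the usual guarantee of Hedge. We set $\Lambda:=BT/\rho$. Then $\Lambda\le\sqrt T$, and $\ln\Lambda=\Theta(\ln T)$ when $\rho/B=\Theta(T^\alpha)$ with $\alpha\in[1/2,1)$.

In our upper bounds the agents may coordinate, know the model and see $R^t$ before acting. Only future randomness is hidden from them. In our lower bounds all agents run the same deterministic online algorithm, which observes $g^t$ after round $t$.

### 3.3 Performance Metrics

**The Completion Time** A *region* is a relatively open subset of $\mathcal Q$. A *route* is a non-empty finite sequence of regions, and a *task* $\mathcal E$ is a non-empty finite set of routes. A sequence $q^1,\dots,q^t$ *completes* $\mathcal E$ if there are a route $(O_1,\dots,O_K)\in\mathcal E$ and times $t_1<\dots<t_K\le t$ with $q^{t_k}\in O_k$ for all $k$.

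Examples include following one itinerary, or entering any $K$ of a list of regions in any order. The completion time $\tau$ is the first $t\le T$ at which $\bar q^1,\dots,\bar q^t$ completes $\mathcal E$. We set $\tau=\infty$ if there is none.

**Definition 3.1 (Martingale Value).** The value $p(\mathcal E)$ is the supremum of $\Pr[X_1,\dots,X_K\text{ completes }\mathcal E]$ over all $K$ and all finitely supported $\mathcal Q$-valued martingales $(X_k)_{k\le K}$.

**The Steering Gap** For an $L_U$-Lipschitz utility $U$, the steering gap is
$$\Delta_T:=\sum_{t=1}^T\Big(\max_{q\in\mathcal Q}U(\mu(q))-U(\bar\mu^t)\Big).$$

### 3.4 Two Steering Scenarios

**Scenario 1: Waypoint Tasks** The mediator knows $P$ but not $r$. It is given a finite set of at least two feasible densities, called *waypoints*, and finitely many finite sequences of them. Replacing each waypoint $x$ by the region $\{q:\|\mu(q)-x\|<\theta\}$ gives a task $\mathcal E_\theta$. The goal is to complete it quickly.

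**Scenario 2: Model Uncertainty** The mediator does not know $P$, $r$ or $U$. The goal is a small steering gap.

## 4 STEERING TOWARDS A RANDOM TARGET

### 4.1 Warm-Up: Payments for One Target

We need payments under which the target earns more than the population. When $P$ is known, we use the following rule for a target $q$:
$$R_q(\mu)_{h,s,a}:=B\cdot\mathbb 1\{\mu_h(s,a)<\nu^q_h[\mu](s,a)\}.\tag{2}$$

When $P$ is unknown, we use a threshold version of the policy reward of Widmer et al. (2025). For a Markov target $\pi$, let $J_h(s):=\{a:\mu_h(s,a)<\mu_h(s)\pi_h(a|s)\}$, and set
$$\tilde R_\pi(\mu)_{h,s,a}:=\tfrac B2\big(1+\mathbb 1\{a\in J_h(s)\}-\pi_h(J_h(s)|s)\big).\tag{3}$$
We measure deviation from $\pi$ by the observable quantity
$$d(\mu,\pi):=\sum_{h,s,a}\big(\mu_h(s)\pi_h(a|s)-\mu_h(s,a)\big)_+ .$$

**Lemma 4.1.**

(i) If $B\ge2r_{\max}$ and $R^t=R_q$, then $\langle g^t,q-\bar q^t\rangle\ge\frac B{4\kappa}\|\bar\mu^t-\mu(q)\|$.

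(ii) If $B\ge4Hr_{\max}$ and $R^t=\tilde R_\pi$, then $\langle g^t,\pi-\bar q^t\rangle\ge\frac B4d(\bar\mu^t,\pi)$. Moreover, $\|\bar\mu^t-\mu(\pi)\|\le2H\kappa\, d(\bar\mu^t,\pi)$.

### 4.2 Moving the Target

Define the population's *balance* $b_t\in\mathbb R^{\Pi_d}$ by
$$b_t(\sigma):=\rho-\sum_{i\le t}\big(g^i(\sigma)-\langle g^i,\bar q^i\rangle\big).$$
Averaging Assumption 2 over the agents gives $b_t\ge0$. Disobeying a target $X$ draws down $\langle b_t,X\rangle$. Moving the target to $X'$ changes this amount by $\langle b_t,X'-X\rangle$. A predictable move can therefore replenish it, while a mean-zero move adds nothing in expectation.

Suppose the mediator runs $K$ consecutive phases. At the start of phase $k$ it draws a target $X_k$, to which we attach a weight $w_k$. Let $\mathcal F_k$ be the history at the end of phase $k$. Phases that would begin after round $T$ are empty, but their targets are still drawn.

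**Lemma 4.2.** Suppose that $w_k\ge w$ for a constant $w>0$, that $\mathbb E w_1\le1$, and that
$$\mathbb E[w_{k+1}X_{k+1}\mid\mathcal F_k]\le w_kX_k\quad\text{coordinatewise}.\tag{4}$$
If $\gamma_t:=\langle g^t,X_k-\bar q^t\rangle\ge0$ in every round $t$ of every phase $k$, then $\mathbb E\sum_t\gamma_t\le\rho/w$.

In particular, suppose that the targets form a martingale and the mediator pays by (2). Taking $w_k=1$, the expected total distance between the population and its current target is at most $4\kappa\rho/B$, for every $K$.

## 5 STEERING THROUGH WAYPOINTS

We now study Scenario 1. The mediator picks a martingale and conditions it on success, as in Doob's $h$-transform.

> **Algorithm 1: Steering along a conditioned martingale**
>
> Input: $0<\theta'<\theta$, and a martingale $(X_k)_{k\le K}$ that completes $\mathcal E_{\theta'}$ with probability $p>0$.
>
> For $k=1,\dots,K$:
> 1. Draw $X_k$ conditionally on $X_1,\dots,X_{k-1}$ and on the event that the martingale completes $\mathcal E_{\theta'}$.
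> 2. Pay $R_{X_k}$ until a round with $\|\bar\mu^t-\mu(X_k)\|\le\theta-\theta'$.

**Theorem 5.1.** Let Assumption 1 hold, let $B\ge2r_{\max}$, and let the waypoints be at least $2\theta$ apart.

(i) Against every population satisfying Assumption 2, Algorithm 1 achieves
$$\mathbb E[\min\{\tau,T\}]\le K+\frac{4\kappa}{B(\theta-\theta')}\cdot\frac{\rho}{p},$$
where $p$ can be taken arbitrarily close to $p(\mathcal E_{\theta'})$.

(ii) There is an online algorithm for the agents that, against every mediator, satisfies Assumption 2 and guarantees
$$\tau>\frac1{3\kappa B\theta}\cdot\frac{\rho}{p(\mathcal E_\theta)}.$$

Both bounds hold for each game and each task, and $K$ does not depend on $\rho$ or $T$.

The lower bound rests on the following lemma, which applies to arbitrary tasks.

**Lemma 5.2.** Let $\mathcal E$ be a task, and let $p>0$ satisfy $p\ge p(\mathcal E)$. There is a deterministic online algorithm with the following guarantee for all $g^1,\dots,g^T\in[0,H(B+r_{\max})]^{\Pi_d}$. At every time $t\le T$, its external regret is at most $\rho$. If its iterates $q^1,\dots,q^t$ complete $\mathcal E$, its external regret at time $t$ is at most $\rho-\rho/(2p)$.

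When $r=0$, this also bounds the steering cost. Each agent running this algorithm has been paid at least $\rho/(2p)-\rho$ by the time the task is complete.

**Proof Sketch** For (i), we apply Lemma 4.2 with weights inversely proportional to the conditional probability of success.

For Lemma 5.2, let $V_t(q)$ be the best probability that a martingale started at $q$ finishes what remains of the task. This function is concave, so the agents can add a multiple of it to their FTRL objective. Progress raises $V_t$, but leaves it unchanged near the current iterate. The regularizer can therefore be updated at no cost, although it grows from at most $p$ to $1$. The agents keep this growth as negative regret, and in (ii) they spend it avoiding the last waypoint. The full proofs are in Appx. B.

**Remark 5.3 (The Two Radii).** The change from $\theta$ to $\theta'$ is harmless for most radii. Suppose the waypoints are at least $4\theta_0$ apart. Put $\ell:=1+\ln(1/p(\mathcal E_{\theta_0}))$ and $\delta:=\theta_0/(10\ell)$. Since $p(\mathcal E_\theta)$ is non-decreasing in $\theta$,
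$$\int_{\theta_0+\delta}^{2\theta_0}\ln\frac{p(\mathcal E_\theta)}{p(\mathcal E_{\theta-\delta})}\,d\theta\le\delta(\ell-1).$$
Hence $p(\mathcal E_{\theta-\delta})\ge p(\mathcal E_\theta)/e$ for at least nine tenths of the radii $\theta\in[\theta_0,2\theta_0]$. For these, the coefficients of $\rho$ in (i) and (ii) agree up to a factor $O(\kappa^2\ell)$.

## 6 STEERING UNDER MODEL UNCERTAINTY

We turn to Scenario 2. Let $D:=HS(A-1)$ be the dimension of the policy space. Below, $c$ and $C$ denote positive constants that depend only on $H,S,A,L,L_U$ and the noise level.

**Policies as Points of a Cube** Index the coordinates of $y\in[0,1]^D$ by $(h,s,a)$ with $a<A$, and draw independent bits with means $y_{h,s,a}$. At $(h,s)$, play the first action whose bit is one, or action $A$ if there is none. This defines a Markov policy $\pi_y\in\mathcal Q$, and every Markov policy arises in this way. The vector $\pi_y$ is affine in each coordinate of $y$. Hence a random walk that moves one coordinate at a time gives a martingale in $\mathcal Q$.

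**Exploration by Random Walks** Fix an even integer $m\ge2$. To *probe* $y$, the mediator pays $\tilde R_{\pi_y}$ until it has seen $m^3$ rounds with $d(\bar\mu^t,\pi_y)\le1/m$. It records the average utility observed in those rounds.

Returning from near the boundary of the cube is expensive, so we explore at several scales. For a vertex $o\in\{0,1\}^D$ and a scale $j\in\{1,2,\dots\}^D$, let $|j|:=\sum_ij_i$ and
$$\psi_{o,j}(z)_i:=\big|o_i-2^{-j_i}z_i/(8m)\big|,\qquad z\in[2m,10m]^D.$$

> **Algorithm 2: Steering in an unknown game**
>
> 1. Probe the center $(\frac12,\dots,\frac12)$.
> 2. For each $(o,j)$, make $\lfloor m2^{-|j|/3}\rfloor$ independent *excursions*:
>    - Draw $z_0$ uniformly from the integer points of $[3m,9m]^D$.
>    - Run a simple random walk $z_0,\dots,z_{m^2/2}$, stopped once some coordinate has moved by $m$. Probe each $\psi_{o,j}(z_k)$ before drawing the next step.
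>    - Probe the center.
> 3. In all remaining rounds pay $\tilde R_{\pi_{\hat y}}$, where $\hat y$ is the probed point with the largest recorded utility.

**Theorem 6.1.** Let $D\ge3$, $B\ge4Hr_{\max}$ and $\Lambda\ge2$.

(i) Under Assumptions 1 and 2, Algorithm 2 with a suitable $m=\Theta(\ln\Lambda)$ achieves
$$\mathbb E\Delta_T\le C\,T\,(\ln\Lambda)^{-1/(D-2)}.$$

(ii) There are a known game, with $r=0$ and density-independent transitions, and agents satisfying Assumption 2, such that every mediator has
$$\mathbb E\Delta_T\ge c\,T\,(\ln\Lambda)^{-1/(D-2)}$$
for some $L_U$-Lipschitz utility. This holds even without noise.

(iii) Under Assumption 1, if the agents have adaptive regret $\rho$, then $\mathbb E\Delta_T\le C\,T\Lambda^{-1/(D+2)}$ is achievable.

Part (iii) is a standard grid search, included for comparison.

**Proof Sketch** Finding a bump of radius $\theta$ requires entering about $\theta^{-D}$ separated balls. Any such path has quadratic variation at least of order $\theta^{2-D}$, and a bounded martingale reaches this with probability at most about $\exp(-c\theta^{2-D})$. By Lemma 5.2, the mediator can only afford probabilities of order at least $1/\Lambda$. Conversely, random walks in dimension $D\ge3$ are transient, so they cover new ground at the best possible rate. See Appx. C and D.

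**Density-Dependent Transitions** The same barrier appears when the utility is known and linear. For $\varphi:\Delta([A])\to[0,1]$, define a game $M_\varphi$ with $H=3$, $S=A$ and $r=0$:

- All agents start in state 1, and the first action $a$ leads to state $a$.
- At step 2, each agent moves to state 1 with probability $\varphi(x)$ and to state 2 otherwise. Here $x$ is the current state distribution.
- The utility is the mass of state 1 at step 3.

**Theorem 6.2.**

(i) Suppose $\varphi$ is known to be one of the $A$ functions $\varphi_a(x):=(3x_a-2)_+$. There are agents satisfying Assumption 2 against which every mediator has, for some $a$,
$$\mathbb E\Delta_T\ge T\Big(1-\frac{\log_2(4+12\Lambda)}{A}\Big).$$
With adaptive regret $\rho$, a gap of at most $(A+1)(1+3\rho/B)$ is achievable.

(ii) Suppose $\varphi$ is only known to be 1-Lipschitz, $A\ge4$ and $\Lambda\ge2$. Then the minimax gap under Assumption 2 is $\Theta(T(\ln\Lambda)^{-1/(A-3)})$.

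Since $\Lambda\le\sqrt T$, part (i) forces a gap of $T/2$ unless $T\ge2^{\Omega(A)}$. By part (ii), four states and four actions already give minimax gap $\Theta(T/\ln T)$ for $\sqrt T$-regret agents.

**Remark 6.3 (Small Eluder Dimension).** The lower bound in Theorem 6.2(i) also holds, with the same proof, for $H=S=1$ and an unknown utility in $\{\varphi_a\}$. These functions have disjoint supports, so the class has eluder dimension at most $A$. Hence no algorithm can match the unknown-utility guarantee of Widmer et al. (2025) under external regret.

**Remark 6.4 (Steering Cost).** The lower bounds hold however much the mediator pays in total. When $r=0$, dividing the payments of Algorithm 2 by $m$ preserves Theorem 6.1(i) and gives total cost $O(BT/\ln\Lambda)$. We do not optimize the cost for non-zero $r$.

## 7 CONCLUSION

Under external regret, the time needed to lead a population through a task is governed by the probability that a martingale completes it. This determines the minimax rate of steering in unknown Lipschitz MFGs. It also shows that external regret alone cannot give polynomial guarantees once the unknown part of the model depends on the density.

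Our lower bounds concern worst-case agents. They do not apply when the utility is known and the transitions are density-independent, which is the main setting of Widmer et al. (2025). The constants in Theorem 6.1 are not optimized in $D$. The case $D\le2$ and an analogue of Theorem 5.1 for swap regret are left for future work.

## A PROOFS OF RESULTS IN SECTIONS 2 AND 4

**Proof of Lemma 2.1.** Let $e_h:=\|\mu_h-\mu(q)_h\|$, $f_h:=\|\mu_h-\nu_h^q[\mu]\|$ and $E_h:=e_1+\dots+e_h$, with $E_0=0$.

For $\sigma\in\Pi_d$, Assumption 1 and induction on $h$ give $\|\nu^\sigma_h[\mu]-\nu_h^\sigma[\mu(q)]\|\le LE_{h-1}$. Averaging over $\sigma\sim q$ and using the triangle inequality yields $|e_h-f_h|\le LE_{h-1}$.

It follows that $\sum_hf_h\le(1+L(H-1))E_H\le\kappa E_H$. It also follows that $E_h\le(1+L)E_{h-1}+f_h$, so $E_H\le\kappa\sum_hf_h$. Finally, taking $\mu=\mu(q')$,
$$\|\mu(q')-\mu(q)\|\le\kappa\|\nu^{q'}[\mu]-\nu^q[\mu]\|\le\kappa H\|q-q'\|.\qquad\blacksquare$$

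**Proof of Lemma 4.1.** Write $\mu=\bar\mu^t$, and let $\nu$ be the density of the target in the model frozen at $\mu$. The quantity to bound is $\langle r(\mu)+R^t(\mu),\nu-\mu\rangle$.

(i) We have $\langle R_q(\mu),\nu-\mu\rangle=\frac B2\|\nu-\mu\|$. By (1), the intrinsic reward subtracts at most $\frac B4\|\nu-\mu\|$. Now apply Lemma 2.1.

(ii) In every state, an action drawn from $\pi$ receives expected payment $B/2$. Hence
$$\langle\tilde R_\pi(\mu),\nu\rangle=\tfrac{BH}2,\qquad\langle\tilde R_\pi(\mu),\mu\rangle=\tfrac{BH}2-\tfrac B2d(\mu,\pi).$$
Let $d_h$ be the contribution of step $h$ to $d(\mu,\pi)$. Both $\mu$ and $\nu$ obey the frozen transitions, so $\|\nu_h-\mu_h\|\le\|\nu_{h-1}-\mu_{h-1}\|+2d_h$, where the first term is zero for $h=1$. Thus $\|\nu-\mu\|\le2Hd(\mu,\pi)$.

By (1), the intrinsic reward subtracts at most $Hr_{\max}d(\mu,\pi)\le\frac B4d(\mu,\pi)$. The last claim follows from Lemma 2.1. $\blacksquare$

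**Proof of Lemma 4.2.** Let $t_k$ be the number of rounds played by the end of phase $k$, with $t_0=0$. Let $\Gamma_k$ be the sum of $\gamma_t$ over that phase, so that
$$\langle b_{t_k},X_k\rangle=\langle b_{t_{k-1}},X_k\rangle-\Gamma_k.$$
Put $a_k:=\mathbb E[w_k\langle b_{t_{k-1}},X_k\rangle]$ and $a_{K+1}:=0$. The vector $b_{t_k}$ is non-negative and $\mathcal F_k$-measurable. By (4) for $k<K$, and by non-negativity for $k=K$,
$$a_{k+1}\le\mathbb E[w_k\langle b_{t_k},X_k\rangle]=a_k-\mathbb E[w_k\Gamma_k]\le a_k-w\,\mathbb E\Gamma_k .$$
Sum over $k$ and use $a_1=\rho\,\mathbb Ew_1\le\rho$. $\blacksquare$

## B PROOF OF THEOREM 5.1

### B.1 The Upper Bound

Let $\mathbb M$ be the law of the unconditioned martingale. Let $\alpha_k$ be its conditional probability of completing $\mathcal E_{\theta'}$ given $X_1,\dots,X_k$, so that $\alpha_0=p$. Algorithm 1 draws $X_{k+1}=x$ with probability $\mathbb M(x|X_1,\dots,X_k)\,\alpha_{k+1}/\alpha_k$.

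Set $w_k:=p/\alpha_k\ge p$. Then $\mathbb Ew_1=\mathbb M(\alpha_1>0)\le1$, and
$$\mathbb E[w_{k+1}X_{k+1}\mid\mathcal F_k]=\frac p{\alpha_k}\mathbb E_{\mathbb M}\big[X_{k+1}\mathbb 1\{\alpha_{k+1}>0\}\mid X_1,\dots,X_k\big]\le w_kX_k .$$
Lemma 4.2 gives $\mathbb E\sum_t\gamma_t\le\rho/p$. By Lemma 4.1(i), every round that does not end a phase has $\gamma_t\ge B(\theta-\theta')/(4\kappa)$. At most $K$ rounds end a phase.

The drawn targets always complete $\mathcal E_{\theta'}$. By the triangle inequality, the population has completed $\mathcal E_\theta$ when the last phase ends. $\blacksquare$

### B.2 Proof of Lemma 5.2

For a finite sequence $\omega$ in $\mathcal Q$, let $v(\omega;q)$ be the supremum of
$$\Pr[(\omega,X_1,\dots,X_K)\text{ completes }\mathcal E]$$
over finitely supported martingales with $\mathbb EX_1=q$. Inserting terms into a sequence cannot destroy completion.

**Step 1: $v(\omega;\cdot)$ is concave.** Pad two martingales to equal length by repeating their last values, and choose between them by an independent coin. The result is a martingale. Its mean is the mixture of the two means, and its success probability is at least the mixture of the two probabilities.

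**Step 2: $v((\omega,q);\cdot)=v(\omega;\cdot)$ on a neighborhood of $q$.** Let $O$ be the intersection of the regions of $\mathcal E$ that contain $q$, with $O=\mathcal Q$ if there are none. There are finitely many regions, so $O$ is open. For $q'\in O$,
$$v(\omega;q')\le v((\omega,q);q')\le v((\omega,q');q')\le v(\omega;q').$$
The first inequality inserts a term. The second holds because $q'$ lies in every region that contains $q$. The third holds because prepending the constant $q'$ to a martingale with mean $q'$ gives another such martingale.

**Step 3: the algorithm.** Let $V_t$ be the upper semicontinuous envelope of $v((q^1,\dots,q^t);\cdot)$. It is concave and takes values in $[0,1]$. Moreover:

- $V_0\le p$;
- $V_t=V_{t-1}$ near $q^t$, by Step 2;
- $V_t\equiv1$ once $q^1,\dots,q^t$ completes $\mathcal E$.

Set $\lambda:=\rho/(2p)$, $G:=H(B+r_{\max})$ and $\eta:=\sqrt{8\ln|\Pi_d|/(TG^2)}$. With $\mathrm{Ent}$ denoting Shannon entropy, define
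$$F_t(q):=\sum_{i\le t}\langle g^i,q\rangle+\lambda V_t(q)+\frac{\mathrm{Ent}(q)}\eta,\qquad q^{t+1}:=\arg\max_{q\in\mathcal Q}F_t(q).$$
The maximizer exists by upper semicontinuity. It is unique because $F_t$ is $\eta^{-1}$-strongly concave in the $\ell_1$ norm.

**Step 4: the regret.** The function $\tilde F:=F_t-\langle g^t,\cdot\rangle$ agrees with $F_{t-1}$ near $q^t$. So $q^t$ is a local maximizer of $\tilde F$, and by concavity a global one. Strong concavity and (1) give, for every $q$,
$$\begin{aligned}F_t(q)&\le\max F_{t-1}-\frac{\|q-q^t\|^2}{2\eta}+\langle g^t,q^t\rangle+\frac G2\|q-q^t\|\\&\le\max F_{t-1}+\langle g^t,q^t\rangle+\frac{\eta G^2}8 .\end{aligned}$$
Telescope, use $\max F_0\le\lambda p+\ln|\Pi_d|/\eta$, and evaluate $F_t$ at a vertex $\sigma$:
$$\sum_{i\le t}\big(g^i(\sigma)-\langle g^i,q^i\rangle\big)\le\lambda p+\rho_0-\lambda V_t(\sigma)\le\rho-\lambda V_t(\sigma).$$
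Both claims follow from the properties of $V_t$. $\blacksquare$

### B.3 The Lower Bound

Put $p:=p(\mathcal E_\theta)$. Every region contains a strategy of full support, and from such a strategy a martingale can move to any given point with positive probability. Hence $p>0$.

All agents compute the iterates $q^t$ of Lemma 5.2 from the realized vectors $g^t$. Let $t_0$ be the first time at which these iterates complete $\mathcal E_\theta$. The agents recognize $t_0$ before playing that round. Let $n_0:=\lfloor\rho/(3\kappa B\theta p)\rfloor$.

The agents play $q^t$, with one exception. Suppose $t_0\le t<t_0+n_0$ and $q^t$ lies in the region of a waypoint $x$. Consider a segment from $q^t$ to a strategy whose density is another waypoint. By continuity it contains a point $q'$ with $\|\mu(q')-x\|=\theta$, and the agents play $q'$ instead.

The waypoints are at least $2\theta$ apart, so $q'$ lies in no region. Also $\|\mu(q')-\mu(q^t)\|\le2\theta$. In such a round $\bar\mu^t=\mu(q')$, so (1) and Lemma 2.1 bound the loss by
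$$\langle g^t,q^t-q'\rangle\le\frac{B+r_{\max}}2\big\|\nu^{q^t}[\bar\mu^t]-\bar\mu^t\big\|\le\frac32\kappa B\theta .$$
The total loss is at most $\rho/(2p)$, and none of it occurs before $t_0$. By Lemma 5.2, the actual play satisfies Assumption 2.

The task is incomplete before round $t_0$, and no region is entered in rounds $t_0,\dots,t_0+n_0-1$. Thus $\tau\ge n_0+1$. $\blacksquare$

## C PROOFS OF THE UPPER BOUNDS IN SECTION 6

Let $u(y):=U(\mu(\pi_y))$, and let $y^*$ maximize $u$. Coupling the bits gives $\|\pi_y-\pi_{y'}\|\le2\|y-y'\|$, so $u$ is $C$-Lipschitz by Lemma 2.1. Write $d_t$ for the deviation of $\bar\mu^t$ from the target of round $t$.

### C.1 Decomposing the Gap

**Lemma C.1.** Suppose the mediator probes $y_1,\dots,y_K$, with $K\le Cm^D$, and then commits to the best recorded point. Then
$$\mathbb E\Delta_T\le C\Big(Km^3+m\,\mathbb E\sum_td_t+\frac Tm+T\,\mathbb E\min_k\|y_k-y^*\|_\infty\Big).$$

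*Proof.* Probing lasts at most $Km^3+m\sum_td_t$ rounds, and each round has gap at most $2HL_U$.

By Lemma 4.1(ii), the value recorded for $y_k$ differs from $u(y_k)$ by at most $C/m+|\xi_k|$, where $\xi_k$ is the sum of the recorded noise divided by $m^3$. Whether a round is recorded is decided before its noise is drawn. Hence $\xi_k$ is sub-Gaussian with variance proxy $C/m^3$, and
$$\mathbb E\max_k|\xi_k|\le C\sqrt{\ln(2K)/m^3}\le C/m.$$
If probing finishes, then
$$u(y^*)-u(\hat y)\le C\min_k\|y_k-y^*\|_\infty+C/m+2\max_k|\xi_k|.$$
Each later round has gap at most $u(y^*)-u(\hat y)+Cd_t$. Adding these bounds proves the lemma. $\blacksquare$

### C.2 The Agents Follow the Excursions

Let $C_D:=D+2^D\sum_j2^{-|j|/3}(|j|+2D)$, which is finite.

**Lemma C.2.** Algorithm 2 satisfies $\mathbb E\sum_td_t\le4\cdot2^{C_Dm}\rho/B$.

*Proof.* Comparing the laws of the bits gives, for $y\in(0,1)^D$,
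$$\pi_{y'}\le\pi_y\cdot\prod_i\max\Big\{\frac{y_i'}{y_i},\frac{1-y_i'}{1-y_i}\Big\}\quad\text{coordinatewise in }\mathcal Q .$$
Treat each probe, and the final commitment, as a phase. Start with $w_1=1$ and update the weights as follows.

- A step of the stopped walk is a martingale step in $\mathcal Q$. Keep the weight unchanged.
- When the target leaves the center, the product above is at most $2^D$. Divide the weight by $2^D$. This includes the final move to $\hat y$.
- During an excursion, coordinate $i$ stays at distance at least $2^{-j_i-2}$ from $\{0,1\}$. On returning to the center, the product is therefore at most $2^{|j|+D}$. Divide the weight by this amount.

These weights satisfy (4) and are at least $2^{-C_Dm}$. Apply Lemmas 4.1(ii) and 4.2. $\blacksquare$

### C.3 The Excursions Approach the Optimum

**Lemma C.3.** For $D\ge3$, the points probed by Algorithm 2 satisfy $\mathbb E\min_k\|y_k-y^*\|_\infty\le Cm^{-1/(D-2)}$.

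*Proof.* By symmetry, assume $y^*\in[0,\frac12]^D$ and take $o=0$. Fix $\varepsilon\in[1/m,1/2]$. Let $y_i':=\max\{y_i^*,\varepsilon\}$, and choose $j$ with $2^{-j_i-1}<y_i'\le2^{-j_i}$. Put
$$\zeta_i:=8m2^{j_i}y_i'\in[4m,8m],\qquad\ell_i:=m\varepsilon2^{j_i}\in[2,m].$$
Let $Z$ be the set of integer points $z\in[4m,8m]^D$ with $|z_i-\zeta_i|\le2\ell_i$ for all $i$. Then $\psi_{0,j}$ maps $Z$ to within sup-distance $2\varepsilon$ of $y^*$, and
$$|Z|\ge\prod_i\ell_i=(m\varepsilon)^D2^{|j|}.$$

Consider one excursion of type $(0,j)$. Let $W_k$ be the displacement of the unstopped walk, and let $\chi$ be the first $k$ with $\|W_k\|_\infty=m$. Let $Y$ count the times $k\le m^2/2$ with $k<\chi$ and $z_k\in Z$.

Doob's inequality gives $\Pr[\chi\le m^2/2]\le\mathbb E\|W_{m^2/2}\|_2^2/m^2=1/2$. If $k<\chi$ and $z\in Z$, then $z-W_k\in[3m,9m]^D$. Since $z_0$ is uniform and independent of $W$,
$$\mathbb EY\ge\frac{m^2}4\cdot\frac{|Z|}{(6m+1)^D}.$$

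Simple random walk on $\mathbb Z^D$ satisfies $\sup_z\Pr[W_k=z]\le Ck^{-D/2}$ for all $k\ge1$ (Lawler and Limic, 2010, Ch. 2). The Markov property at the first visit to $Z$, together with $D\ge3$, gives
$$\mathbb E[Y\mid Y\ge1]\le1+\sum_{k\ge1}\min\{1,C|Z|k^{-D/2}\}\le C|Z|^{2/D}.$$
Since $1-2/D\ge1/3$, it follows that
$$\beta:=\Pr[Y\ge1]\ge c\,(|Z|/m^D)^{1-2/D}\ge c\,\varepsilon^{D-2}2^{|j|/3}.$$
All excursions of this type miss $Z$ with probability at most
$$\exp\big(-\beta(m2^{-|j|/3}-1)\big)\le e\cdot\exp(-cm\varepsilon^{D-2}).$$
This bounds $\Pr[\min_k\|y_k-y^*\|_\infty>2\varepsilon]$. Integrating over $\varepsilon$ bounds the expectation by $2/m+Cm^{-1/(D-2)}$. $\blacksquare$

### C.4 Completing the Proofs

**Theorem 6.1(i).** Let $m$ be the largest even integer that is at most $(\log_2\Lambda)/(2C_D)$. If $m=0$, then $\Lambda$ is bounded by a constant and the claim holds for any mediator.

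Otherwise $m\ge c\ln\Lambda$, and Lemma C.2 gives $\mathbb E\sum_td_t\le4T/\sqrt\Lambda$. There are $K\le Cm^3$ probes. Since $T\ge\Lambda\ge2^{2C_Dm}$, both $Km^3$ and $mT/\sqrt\Lambda$ are at most $CT/m$. Lemmas C.1 and C.3 now give the claim.

For Remark 6.4, dividing the payments by $m$ multiplies the bound of Lemma C.2 by $m$. This is absorbed in the same way. $\blacksquare$

**Theorem 6.1(iii).** Take $m=\lceil\Lambda^{1/(D+2)}\rceil$ and probe the grid $\{1/m,\dots,1\}^D$. By adaptive regret and Lemma 4.1(ii), each phase contributes at most $4\rho/B$ to $\sum_td_t$. Hence $\sum_td_t\le CT/m^2$. Also $m^{D+4}\le C\Lambda^2\le CT$. Lemma C.1 gives $\mathbb E\Delta_T\le CT/m$. $\blacksquare$

**Upper bounds in Theorem 6.2.** Let $x^t$ be the distribution of first actions in round $t$.

For (i), test the actions in turn. To test $a$, pay $B$ for playing $a$ at step 1 until $x_a^t>2/3$. The regret on this interval is $B\sum_t(1-x^t_a)\le\rho$, so the test takes at most $1+3\rho/B$ rounds. Its last density reveals whether $\varphi=\varphi_a$. Once the right action is found, keep paying for it. The remaining gap is at most $3\sum_t(1-x_a^t)\le3\rho/B$.

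For (ii), $u$ depends on only $A-1\ge3$ coordinates. Run Algorithm 2 on these coordinates and hold the others fixed. The proof of Theorem 6.1(i) applies with $A-1$ in place of $D$. $\blacksquare$

## D PROOFS OF THE LOWER BOUNDS IN SECTION 6

Given disjoint regions $O_1,\dots,O_n$ and $K\le n$, let $\mathcal E^K$ be the task of entering $K$ different ones.

**Lemma D.1.** Consider a null instance and instances $1,\dots,n$, all with $r=0$. Suppose that whenever $\bar q^t\notin O_i$:

- instance $i$ has the same density, frozen model and utility value as the null instance;
- the gap of round $t$ in instance $i$ is at least $\epsilon$.

If $p(\mathcal E^K)<1/(2+2H\Lambda)$, then there are agents satisfying Assumption 2 against which every mediator has $\mathbb E\Delta_T\ge\epsilon T(1-(K-1)/n)$ in some instance $i$.

*Proof.* Choose $p>0$ with $p(\mathcal E^K)\le p<1/(2+2H\Lambda)$. Let all agents run the algorithm of Lemma 5.2 for $\mathcal E^K$, which does not depend on the instance.

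Completion would make their regret at most $\rho-\rho/(2p)<-HBT$. This is impossible, because the payoff in each round lies in $[0,HB]$. So the agents always enter at most $K-1$ regions.

In the null instance, some $O_i$ is therefore entered with probability at most $(K-1)/n$. Run the null instance and instance $i$ with the same randomness. The two runs coincide until $O_i$ is entered. If it is never entered, the gap in instance $i$ is at least $\epsilon T$. Otherwise the gap is non-negative. $\blacksquare$

**Lemma D.2.** Let $x$ be a linear map on $\mathcal Q$ with $\|x(q)\|_2^2\le H$. Suppose that points of different regions have images at Euclidean distance at least $\delta$. Then
$$p(\mathcal E^K)\le2\big(1+\delta^2/(2H)\big)^{-(K-1)}.$$

*Proof.* Fix a martingale. Let $I_k$ be the event that it enters a $k$-th distinct region. Let $Y_k$ be its image under $x$ at that time, or at its final time if $I_k$ fails.

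Put $f(z):=2H-\|z\|_2^2$, so that $f(Y_k)\in[H,2H]$. By optional stopping, $(Y_k)$ is a martingale, and $I_k$ is determined at the $k$-th stopping time. Hence
$$\mathbb E\big[\big(f(Y_{k+1})+\|Y_{k+1}-Y_k\|_2^2\big)\mathbb 1_{I_k}\big]=\mathbb E[f(Y_k)\mathbb 1_{I_k}].$$
On $I_{k+1}\subseteq I_k$, the squared increment is at least $\delta^2\ge\delta^2f(Y_{k+1})/(2H)$. Thus
$$\big(1+\delta^2/(2H)\big)\,\mathbb E[f(Y_{k+1})\mathbb 1_{I_{k+1}}]\le\mathbb E[f(Y_k)\mathbb 1_{I_k}].$$
Iterate, and use $H\le f\le2H$. $\blacksquare$

**Proof of Theorem 6.1(ii).** Let the initial distribution and all transitions be uniform. Then $x(q):=\mu(q)$ is linear, $\|x(q)\|_2^2\le H$, and its image is a polytope of dimension $D$. By a volume argument, this polytope contains $n\ge c_1\theta^{-D}$ points $x_i$ at pairwise distance at least $4\theta$. Define
$$O_i:=\{q:\|x(q)-x_i\|<\theta\},\qquad U_i(\mu):=L_U(\theta-\|\mu-x_i\|)_+ ,$$
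and let the null utility be zero.

Take $K=\lceil n/2\rceil$. Lemma D.2 applies with $\delta=2\theta/\sqrt{HSA}$. For all sufficiently small $\theta$, it gives
$$p(\mathcal E^K)\le2\exp(-c_2\theta^{2-D}).$$
Choose $\theta=c_3(\ln\Lambda)^{-1/(D-2)}$. If $c_3$ is small enough, this bound is below $1/(2+2H\Lambda)$ for every $\Lambda\ge2$. Lemma D.1 with $\epsilon=L_U\theta$ gives $\mathbb E\Delta_T\ge L_U\theta T/2$. $\blacksquare$

**Lower bounds in Theorem 6.2.** Let $x(q)\in\Delta([A])$ be the law of the first action. It is linear in $q$ and does not depend on $\varphi$. The utility of $q$ in $M_\varphi$ is $\varphi(x(q))$. We use $\varphi\equiv0$ as the null instance.

For (ii), repeat the preceding proof in the simplex, which has dimension $A-1$. Use the functions $\varphi(x)=(\theta-\|x-x_i\|)_+$, with $\delta=2\theta/\sqrt A$ and $\epsilon=\theta$.

For (i), let $O_a:=\{q:x(q)_a>2/3\}$. When a martingale enters a new region, the actions whose regions remain unvisited have total mass below $1/3$. From then on, the mass of this set of actions is a non-negative martingale. Entering another new region requires it to exceed $2/3$, which has conditional probability at most $1/2$ by the maximal inequality. Hence $p(\mathcal E^K)\le2^{-(K-1)}$.

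Let $K$ be the smallest integer with $2^{K-1}>2+6\Lambda$, so that $K-1\le\log_2(4+12\Lambda)$. If $K>A$, the claimed bound is trivial. Otherwise it follows from Lemma D.1 with $H=3$, $n=A$ and $\epsilon=1$. $\blacksquare$
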